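# A BACKWARD STABLE ALGORITHM FOR LOCALLY $H_2$-OPTIMAL REDUCTION OF STABLE BILINEAR DYNAMICAL SYSTEMS WITH INEXACT LINEAR SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilinear iterative rational Krylov algorithm (BIRKA) and its truncated variant (TBIRKA) aim at locally $H_2$-optimal reduced models. Their linear systems are usually solved inexactly. Existing backward stability results for this setting require orthogonal residuals. They do not show that a run ends, or that its output is locally optimal for any system.

We give an algorithm that solves the same kind of linear systems and has both properties. Consider a mean-square stable bilinear system of order $n$ and a stable initial model of order $r$, scaled so that the initial error is at most one. After $\mathcal O(r^2\varepsilon^{-3})$ steps, the algorithm returns an exact fixed point of BIRKA for a system within $H_2$-distance $\varepsilon$ of the given one. A second-order version returns an exact strict local minimizer for such a system after $\mathcal O(r^8\varepsilon^{-7})$ steps. The constants are absolute. Any linear solver may be used, with a residual tolerance that depends on the full system but not on the iterate. All other arithmetic is assumed exact. The error grows by at most $\varepsilon$, negligible reduced states may be removed, and the nearby system has order at most $n+2r$. For the fixed point statement, we also obtain a nearby system of order $n$, at the price of a larger polynomial and a system-dependent constant.

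The main tool is a parametrization of the stable reduced models around a given one. Its radius is the distance to models of lower order, up to a factor $6r$.

## 1 Introduction

Bilinear dynamical systems arise from boundary control problems and from approximations of non-linear systems. They are often too large to simulate repeatedly, and Model Order Reduction (MOR) replaces them by small systems with similar input-output behaviour. A standard goal is to minimize the $H_2$-norm of the error [1].

BIRKA [2] is the usual algorithm for this goal, and TBIRKA [3] is a cheaper variant. Both have recently been extended to quadratic outputs [4]. Their cost lies in large linear systems, which are solved iteratively. One therefore wants to know whether the computed model is the right answer for a nearby system.

Beattie, Gugercin and Wyatt [5] showed that an inexact interpolation step for a linear system is exact for a perturbed system if the residuals satisfy Petrov-Galerkin conditions. Choudhary and Ahuja carried this over to BIRKA [6]. In [7] they studied TBIRKA for one input and one output under further orthogonality conditions, and proposed multiple inputs and outputs and necessary conditions as future work. Backward errors caused by stopping the linear iteration are studied in [8]. None of these analyses guarantees termination, and [8] reports apparently periodic runs.

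Descent methods address convergence. They include trust region methods [9], Riemannian methods [10, 11], and methods based on lossless functions [12]. A stability-preserving Newton method is given in [13]. General complexity bounds for Riemannian optimization [14] involve Lipschitz constants, which here blow up near models of lower order. We know of no earlier iteration bound for locally $H_2$-optimal MOR that is independent of the system, even for linear systems with exact solves.

We prove such a bound, together with backward stability, for stable bilinear systems with any number of inputs and outputs (Theorem 9). The algorithm keeps the linear systems of BIRKA and replaces its projection by a different update. It needs no orthogonality of residuals and no line search. The iteration bound involves no stability margin, Hankel singular value or eigenvector condition number. The algorithm may remove negligible states, and local optimality refers to the order that it returns.

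The nearby system in Theorem 9 has up to $2r$ extra states. Theorem 10 instead perturbs the original matrices, and gives stationarity with a system-dependent iteration bound. We also compute the exact $H_2$ backward error for stationarity of any stable minimal reduced model (Theorem 7). This is a necessary and sufficient test, and it applies to such outputs of BIRKA and TBIRKA too.

The rest of the paper has four parts. Section 2 reviews the two algorithms and states the conditions of backward stability. Section 3 proves uniform bounds around a reduced model. Section 4 gives the algorithm and the main theorems, and Section 5 concludes. We use the following notation.

a. Matrices are real, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Sums over $k$ run from $1$ to $m$.

b. The processes $w_1,\dots,w_m$ are independent Brownian motions. For an adapted matrix-valued process $y$, we put $\|y\|^2=\mathbb E\int_0^\infty|y|^2dt$. Integrals without limits are over $[0,\infty)$.

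c. The symbol $\langle\cdot,\cdot\rangle$ denotes the inner product belonging to $|\cdot|$ or $\|\cdot\|$.

## 2 Background

A bilinear system $\zeta=(A,N_k,B,C)$ of order $n$, with $m$ inputs and $p$ outputs, is
$$\dot x=Ax+\sum_kN_kxu_k+Bu,\qquad y=Cx.$$
We call it *stable* if $I\otimes A+A\otimes I+\sum_kN_k\otimes N_k$ is Hurwitz. Its Gramians $P$ and $Q$ then solve
$$AP+PA^T+\sum_kN_kPN_k^T=-BB^T,\qquad A^TQ+QA+\sum_kN_k^TQN_k=-C^TC,$$
and its squared $H_2$-norm is $\operatorname{tr}CPC^T=\operatorname{tr}B^TQB$ [1].

We use the standard stochastic form of these notions [15], for the proofs only. Let $d\Phi=A\Phi\,dt+\sum_kN_k\Phi\,dw_k$ with $\Phi(0)=I$. Stability is equivalent to $\|\Phi\|<\infty$. It is also equivalent to the existence of $\kappa\ge1$ and $\alpha>0$ with
$$\mathbb E|\Phi(t)v|^2\le\kappa^2e^{-2\alpha t}|v|^2\qquad\text{for all }v\text{ and }t\ge0.\tag{1}$$
The *state process* $X=\Phi B$ satisfies $P=\mathbb E\int XX^Tdt$. We may thus identify $\zeta$ with $CX$, so that $\|\zeta\|$ is the $H_2$-norm. Let $\Sigma_r$ be the set of stable systems of order at most $r$.

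Given a stable reduced model $\hat\zeta=(\hat A,\hat N_k,\hat B,\hat C)$, BIRKA solves
$$AV+V\hat A^T+\sum_kN_kV\hat N_k^T+B\hat B^T=0,\tag{2}$$
$$A^TW+W\hat A+\sum_kN_k^TW\hat N_k+C^T\hat C=0.\tag{3}$$
The solutions are unique, and $V=\mathbb E\int Xx^Tdt$, where $x$ now denotes the state process of $\hat\zeta$. The next model is
$$\big((W^TV)^{-1}W^TAV,\ (W^TV)^{-1}W^TN_kV,\ (W^TV)^{-1}W^TB,\ CV\big).$$
Implementations also diagonalize $\hat A$ and orthonormalize $V$ and $W$, which only changes coordinates. TBIRKA replaces $V$ and $W$ by the first $M$ terms of their Neumann series.

A model is *stationary* for $\zeta$ if the derivative of $\|\zeta-\hat\zeta\|^2$ with respect to its matrices vanishes. As in [6, 7], backward stability consists of two conditions on a perturbed stable system $\tilde\zeta$.

- *First condition.* The computed model is stationary for $\tilde\zeta$ or, more strongly, a local minimizer of the error for $\tilde\zeta$.
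- *Second condition.* The distance $\|\zeta-\tilde\zeta\|$ is small.

Our first condition refers to the optimization problem, whereas the one in [6, 7] compares an inexact projection with an exact one. We also require the output to be essentially no worse than the initial model.

Small residuals alone do not give these conditions for BIRKA or TBIRKA.

**Example 1.** Let $N_1=0$, let $(A,b,c)$ be a minimal realization of $(s-1)^2/(s+1)^3$, and let $\hat\zeta=1/(s+1)$. With $T=I-A$ we have $cT^{-1}b=cT^{-2}b=0$ and $8cT^{-3}b=1$. The exact solutions are $V=T^{-1}b$ and $W^T=cT^{-1}$, so the exact step breaks down. Put $\tilde W^T=W^T+8\tau cT^{-3}$, and define $\tilde V$ by
$$c\tilde V=-\tau,\qquad\tilde W^T\tilde V=-\tau^2,\qquad8cT^{-2}\tilde V=1-2\tau.$$
At $\tau=0$ these equations are nonsingular and have the solution $V$. Both residuals are therefore $\mathcal O(\tau)$. Since $\tilde W^Tb=\tau$ and $\tilde W^TA\tilde V=\tau^2$, both algorithms reproduce $\hat\zeta$ and stop, for every small $\tau\ne0$. Stationarity for $\tilde\zeta$ requires $\langle\tilde\zeta-\hat\zeta,\hat\zeta\rangle=0$, while $\langle\zeta,\hat\zeta\rangle=0$. Hence $\|\zeta-\tilde\zeta\|\ge\|\hat\zeta\|=\|\zeta\|$.

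## 3 Uniform Bounds Around a Reduced Model

We first embed the reduced model in a lossless system and bound its internal gain (Lemma 2). One number $\rho$ then controls two alternatives. If $\rho$ is small, a state can be removed cheaply (Lemma 3). Otherwise, the error has a Taylor expansion with controlled remainder (Lemmas 4–6).

Let $\hat\zeta$ be stable and observable, of order $\ell$ with $1\le\ell\le r$. Choose coordinates in which its observability Gramian is $I$. This means
$$\hat A+\hat A^T+L^TL=0,\qquad L=[\hat N_1;\dots;\hat N_m;\hat C],\tag{4}$$
where semicolons denote stacking. Matrices with as many rows as $L$ are split into corresponding blocks, indexed by $1,\dots,m,0$.

Let $\mathcal L(Y)=\hat AY+Y\hat A^T+\sum_k\hat N_kY\hat N_k^T$, and define
$$\mathcal L(\hat P)=-\hat B\hat B^T,\qquad\mathcal L(\Pi)=-I,\qquad\delta^2=\lambda_{\min}(\Pi^{-1}\hat P),\qquad\rho=\frac{\delta}{3\sqrt r}.$$
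Here $\Pi\succ0$, and $\rho>0$ exactly when $\hat\zeta$ is minimal.

For a pair $a=(b,u)$ consisting of a matrix and a process, put $\|a\|^2=|b|^2+\|u\|^2$. Define $\mathcal Ya=y$ and $\mathcal Ua=\hat Cy+u_0$, where
$$dy=(\hat Ay-L^Tu)\,dt+\sum_k(\hat N_ky+u_k)\,dw_k,\qquad y(0)=b.\tag{5}$$
Thus $x=\mathcal Y(\hat B,0)$ and $\hat\zeta=\mathcal U(\hat B,0)$. This is a bilinear counterpart of the lossless factors in [12].

The next proof adapts the Enns–Glover bound for balanced truncation, in the stochastic form of [16] and with the energy argument used in [17].

**Lemma 2.** *The map $\mathcal U$ is an isometry. For every matrix $Z$ with $\ell$ columns,*
$$\|Z\mathcal Ya\|\le3\sqrt r\,|Z\Pi^{1/2}|\,\|a\|.$$
*In particular, if $\rho>0$, then*
$$\|Z\mathcal Ya\|\le\rho^{-1}\|Zx\|\,\|a\|.\tag{6}$$

*Proof.* It suffices to treat one column of $a$. Let $D\succeq0$ solve $\hat A^TD+D\hat A+\sum_k\hat N_k^TD\hat N_k=-Z^TZ$. By duality, $\operatorname{tr}D=|Z\Pi^{1/2}|^2$. After an orthogonal change of coordinates, $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_\ell^2)$.

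Write (5) as $dy=f_0(y,u)\,dt+\sum_kf_k(y,u)\,dw_k$ with linear maps $f_j$. By (4),
$$2y^Tf_0(y,u)+\sum_k|f_k(y,u)|^2=|u|^2-|\hat Cy+u_0|^2.\tag{7}$$
Consequently,
$$\begin{aligned}2y^Tf_0(y,u)+\sum_k|f_k(y,u)|^2&\le|u|^2,\\2y^TDf_0(y,0)+\sum_k|D^{1/2}f_k(y,0)|^2&\le-|Zy|^2.\end{aligned}\tag{8}$$

We show that (8) and $y(0)=0$ imply $\|Zy\|\le2(\sum_i\sigma_i)\|u\|$. Let $e$ be the last unit vector and $J=I-ee^T$. Let $y'$ solve the system with coefficients $Jf_j$, starting at zero. Since $J$ commutes with $D$, this system satisfies (8) on the range of $J$.

Put $c_j=e^Tf_j(y',u)$ and $y_\pm=y\pm y'$. The coefficients of $y_-$ are $f_j(y_-,0)+c_je$, and those of $y_+$ are $f_j(y_+,2u)-c_je$. Moreover,
$$e^Ty_+=e^Ty_-,\qquad e^T\big(f_k(y_+,2u)-f_k(y_-,0)\big)=2c_k.$$
In the Itô drift of $y_-^TDy_-+\sigma_\ell^2|y_+|^2$, the terms containing $c_0$ therefore cancel. By (8), this drift is at most
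$$-|Zy_-|^2+4\sigma_\ell^2|u|^2-2\sigma_\ell^2\sum_kc_k^2.$$
Integration gives $\|Z(y-y')\|\le2\sigma_\ell\|u\|$, and induction on $\ell$ proves the claim.

For the initial value we have $\|Z\mathcal Y(b,0)\|^2=b^TDb$. Hence
$$\|Z\mathcal Ya\|\le(\operatorname{tr}D)^{1/2}\big(|b|+2\sqrt r\|u\|\big)\le3\sqrt r\,(\operatorname{tr}D)^{1/2}\|a\|.$$
Inequality (6) follows from $\|Zx\|=|Z\hat P^{1/2}|\ge\delta|Z\Pi^{1/2}|$. Taking $Z=I$ gives $\|y\|<\infty$, so $\liminf_{t\to\infty}\mathbb E|y(t)|^2=0$. Integrating (7) now yields $\|\mathcal Ua\|=\|a\|$. ∎

To *deflate* $\hat\zeta$, change the state by a matrix $T$ such that $T\Pi T^T=I$ and $T\hat PT^T$ is diagonal. Then delete a state that belongs to the diagonal entry $\delta^2$.

**Lemma 3.** *The deflated model $\hat\zeta^-$ is stable, and $\|\hat\zeta-\hat\zeta^-\|\le2\sqrt r\,\delta=6r\rho$.*

*Proof.* We work in the coordinates (4) and transpose both systems, which preserves their distance. Let $v^T$ be the deleted row of $T$. Then $\hat Pv=\delta^2\Pi v$ and $v^T\Pi v=1$. Put $J=I-vv^T\Pi$, the $\Pi$-orthogonal projector along $v$.

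Let $\psi$ be the state process with matrices $(\hat A^T,\hat N_k^T,\hat C^T)$. Let $\psi'$ be the one with matrices $(J\hat A^T,J\hat N_k^T,J\hat C^T)$ on the range of $J$. The two transposed systems are $\hat B^T\psi$ and $\hat B^T\psi'$.

By (4) and $\mathcal L(\Pi)=-I$, we have $\ell=\|\psi\|^2=\operatorname{tr}\hat C\Pi\hat C^T$. Since $J$ is $\Pi$-orthogonal, the drift of $\operatorname{tr}\psi'^T\Pi\psi'$ is at most $-|\psi'|^2$, for any initial value in the range of $J$. This proves stability and $\|\psi'\|^2\le\ell$.

The difference $\chi=\psi-\psi'$ satisfies the equation of $\psi$ with zero initial value, up to terms whose columns are multiples of $v$. The symmetric matrix $Y=\hat P-\delta^2\Pi$ annihilates all these terms. Itô's formula for $\operatorname{tr}\chi^TY\chi$ thus gives
$$0=\mathbb E\int\operatorname{tr}\chi^T\mathcal L(Y)\chi\,dt=\delta^2\|\chi\|^2-\|\hat B^T\chi\|^2.$$
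Finally, $\|\chi\|\le2\sqrt\ell$. ∎

Next, we express any stable system $\zeta$ through $\mathcal U$. For an approximate solution $\tilde W$ of (3), let $S$ be the left side of (3) at $\tilde W$, and put
$$\tilde K=[\tilde W^TN_1;\dots;\tilde W^TN_m;C]-L\tilde W^T.$$
We drop the tildes when $S=0$. By (4),
$$\tilde W^TA=\hat A\tilde W^T-L^T\tilde K+S^T,\quad\tilde W^TN_k=\hat N_k\tilde W^T+\tilde K_k,\quad C=\hat C\tilde W^T+\tilde K_0.\tag{9}$$

**Lemma 4.** *We have $\|\zeta-\mathcal U(\tilde W^TB,\tilde KX)\|\le(\kappa/\alpha)|B||S|$. For the exact solution, $\zeta=\mathcal U(W^TB,KX)$ and $W^TX=\mathcal Y(W^TB,KX)$.*

*Proof.* Put $\chi=\tilde W^TX-\mathcal Y(\tilde W^TB,\tilde KX)$. By (9), the difference to be bounded is $\hat C\chi$, and
$$d\chi=(\hat A\chi+S^TX)\,dt+\sum_k\hat N_k\chi\,dw_k,\qquad\chi(0)=0.$$
Let $\phi(t)=\mathbb E|\chi(t)|^2+\mathbb E\int_0^t|\hat C\chi|^2$. By (4),
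$$\phi'=2\mathbb E\langle\chi,S^TX\rangle\le2\phi^{1/2}\kappa e^{-\alpha t}|B||S|.$$
Integration proves the bound. If $S=0$, then $\chi=0$. ∎

For the rest of this section, assume $\rho>0$. For a pair $h=(h_B,h_Z)$ of matrices with the sizes of $\hat B$ and $L$, put $Z=h_Z\hat P^{-1/2}$ and
$$\hat\zeta(h)=\big(\hat A-L^TZ,\ \hat N_k+Z_k,\ \hat B+h_B,\ \hat C+Z_0\big).\tag{10}$$
We regard $h$ as a vector of dimension at most $\nu=r(mr+m+p)$. Define
$$a(h)=(h_B,Zx),\qquad\mathcal J_ha=(0,Z\mathcal Ya).$$
Then $\|a(h)\|=|h|$, and (6) says that $\mathcal J_h$ has norm at most $|h|/\rho$. Similar orthonormal tangent coordinates are used for matrix product states [18].

**Lemma 5.** *(i) If $|h|<\rho$, then $\hat\zeta(h)$ is stable and*
$$\hat\zeta(h)-\hat\zeta=\sum_{j\ge0}\mathcal U\mathcal J_h^j\,a(h).\tag{11}$$
*(ii) If $\zeta'\in\Sigma_\ell$ and $s=\|\zeta'-\hat\zeta\|<\rho$, then $\zeta'\notin\Sigma_{\ell-1}$, and $\zeta'=\hat\zeta(h)$ for some $h$ with $|h|\le s/(1-s/\rho)$.*

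*Proof.* (i) The model (10) is the system (5) under the feedback $u=Zy$. Its solution with any initial value $b$ is $\mathcal Y(I-\mathcal J_h)^{-1}(b,0)$, which has finite norm. This proves stability. Formula (11) follows from
$$(I-\mathcal J_h)^{-1}(\hat B+h_B,0)=(\hat B,0)+(I-\mathcal J_h)^{-1}a(h).$$

(ii) Apply Lemma 4 to $\zeta'$, with input matrix $B'$ and state process $X'$. The pair $a=(W^TB'-\hat B,KX')$ has norm $s$, and $\mathcal Ya=W^TX'-x$. By (6),
$$\|ZW^TX'\|\ge(1-s/\rho)\|Zx\|\qquad\text{for all }Z.$$
Thus $W$ has rank $\ell$, so it is square and invertible. Put $Z=KW^{-T}$ and $h_B=W^TB'-\hat B$. By (9), the matrix $W^T$ is a similarity from $\zeta'$ to (10). The last inequality gives the bound on $|h|$. ∎

Lemmas 3 and 5 together show that
$$\rho\le\operatorname{dist}(\hat\zeta,\Sigma_{\ell-1})\le6r\rho.$$

For a stable system $\zeta$, let $\mathcal E(h)=\|\zeta-\hat\zeta(h)\|^2$. Define a vector $g$ and a symmetric matrix $\Omega$ by
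$$\langle g,h\rangle=\langle\zeta-\hat\zeta,\mathcal Ua(h)\rangle,\qquad\langle\Omega h,h\rangle=2\langle\zeta-\hat\zeta,\mathcal U\mathcal J_ha(h)\rangle.$$

**Lemma 6.** *Let $\|\zeta-\hat\zeta\|\le2$, $\rho_1=\min\{\rho,1\}$ and $|h|\le\rho_1/2$. Then*
$$\mathcal E(0)-\mathcal E(h)\ge2\langle g,h\rangle-12|h|^2/\rho_1,\tag{12}$$
$$\big|\mathcal E(h)-\mathcal E(0)+2\langle g,h\rangle-|h|^2+\langle\Omega h,h\rangle\big|\le14|h|^3/\rho_1^2.\tag{13}$$

*Proof.* Let $\Delta$ be the sum (11), so that $\mathcal E(h)-\mathcal E(0)=\|\Delta\|^2-2\langle\zeta-\hat\zeta,\Delta\rangle$. The term $j=0$ has norm $|h|$. The sum over $j\ge1$ has norm at most $2|h|^2/\rho_1$, and the sum over $j\ge2$ has norm at most $2|h|^3/\rho_1^2$. Hence $\|\Delta\|\le2|h|$ and $\big|\|\Delta\|^2-|h|^2\big|\le6|h|^3/\rho_1$. Substitution gives both inequalities. ∎

The system $\mathcal Ua(g)$ is the orthogonal projection of the error onto the tangent space. For linear systems, this description of the gradient appears in [10]. It gives the exact backward error.

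**Theorem 7.** *Let $\zeta$ be stable, and let $\hat\zeta$ be stable, minimal and in the coordinates (4). Then*
$$g=\big(W^TB-\hat B,\ KV\hat P^{-1/2}\big).$$
*The least distance from $\zeta$ to a stable system for which $\hat\zeta$ is stationary equals $|g|$. It is attained by $\zeta-\mathcal Ua(g)\in\Sigma_{n+2\ell}$. If $g=0$, the exact BIRKA step is well defined and returns $\hat\zeta$.*

*Proof.* By Lemmas 2 and 4, $\langle g,h\rangle=\langle W^TB-\hat B,h_B\rangle+\langle KX,Zx\rangle$. The last term is $\langle KV,Z\rangle$, which proves the formula.

By Lemma 5, the models (10) cover a neighbourhood of $\hat\zeta$, with $|h|$ comparable to the distance. Thus stationarity is equivalent to $g=0$. Since $h\mapsto\mathcal Ua(h)$ is a linear isometry, the smallest change of $\zeta$ that makes $g$ vanish is $-\mathcal Ua(g)$. This system has the state process $(x,\mathcal Ya(g))$ of dimension $2\ell$, and is stable by Lemma 2.

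Suppose $g=0$. Then (9) gives $W^TAV=\hat AW^TV$, $W^TN_kV=\hat N_kW^TV$ and $CV=\hat CW^TV$. Multiplying (2) by $W^T$ yields $\mathcal L(W^TV)=-\hat B\hat B^T$. Hence $W^TV=\hat P$ is invertible, and the projected model is similar to $\hat\zeta$. ∎

## 4 Satisfying Both Conditions of Backward Stability

We first show that arbitrary inexact solves determine $g$ and $\Omega$ accurately (Lemma 8). We then state the algorithm and combine the lemmas (Theorem 9). Finally, we remove the extra states from the perturbed system (Theorem 10).

**Lemma 8.** *Let $z$ be the state process of a stable system with reachability Gramian $I$. Let $\tilde V$ solve (2), with this system in place of $\hat\zeta$, with residual $R$. Let $\tilde W$ solve (3) for $\hat\zeta$ with residual $S$. Then, for all $b$ and $Z$,*
$$\big|\langle\zeta,\mathcal U(b,Zz)\rangle-\langle\tilde W^TB,b\rangle-\langle\tilde K\tilde V,Z\rangle\big|\le\eta\,\|(b,Zz)\|,$$
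*where*
$$\eta=\frac\kappa\alpha|B||S|+\frac{\kappa^2}\alpha\Big(|C|+\sqrt{2/\alpha}\,|S|\Big)|R|.\tag{14}$$

*Proof.* With the exact $V=\mathbb E\int Xz^Tdt$ in place of $\tilde V$, Lemmas 2 and 4 give the inequality with the first term of (14). It remains to bound $\langle\tilde K(\tilde V-V),Z\rangle$.

Apply Lemma 4 with any matrix $Y$ in place of $B$. Since $\mathcal U$ is an isometry,
$$\|\tilde K\Phi Y\|\le\mu|Y|,\qquad\mu=\frac{\kappa|C|}{\sqrt{2\alpha}}+\frac{\kappa|S|}\alpha.$$
Put $\phi(t)^2=\mathbb E|\tilde K\Phi(t)R|^2$. The Markov property and (1) give $\int_t^\infty\phi^2\le\mu^2\kappa^2e^{-2\alpha t}|R|^2$. By the Cauchy–Schwarz inequality and integration by parts,
$$\Big(\int\phi\,dt\Big)^2\le\frac1\alpha\int e^{\alpha t}\phi^2dt\le\frac{2\kappa^2\mu^2}\alpha|R|^2.$$

Let $\Psi$ be the fundamental matrix belonging to $z$. Then $\tilde V-V=-\mathbb E\int\Phi R\Psi^Tdt$. Since the Gramian of $z$ is $I$, we have $\mathbb E\Psi(t)\Psi(t)^T=\mathbb E\int_t^\infty zz^T\preceq I$. Therefore
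$$|\langle\tilde K(\tilde V-V),Z\rangle|=\Big|\mathbb E\int\langle\tilde K\Phi R,Z\Psi\rangle\,dt\Big|\le|Z|\int\phi\,dt.$$
As $|Z|=\|Zz\|$, this gives the second term of (14). ∎

No quantity belonging to the reduced model occurs in the coefficients of (14). Taking $z=\hat P^{-1/2}x$, two solves give
$$\tilde g=(\tilde W^TB-\hat B,\ \tilde K\tilde V),\qquad|\tilde g-g|\le\eta.\tag{15}$$

To compute $\Omega$, let $h_j$ run through the coordinate vectors. Since $\hat\zeta=\mathcal U(\hat B,0)$ is orthogonal to every $\mathcal U(0,u)$, the matrix $\Omega$ is the symmetric part of the matrix whose $j$th column represents
$$h\mapsto2\big\langle\zeta,\mathcal U\big(0,Z\mathcal Ya(h_j)\big)\big\rangle.$$
The pair $(x,\mathcal Ya(h_j))$ is the state process of a stable system of order $2\ell$. Restrict this system to its reachable part and normalize its Gramian. This gives a process $z_j$ as in Lemma 8, with $\mathcal Ya(h_j)=T_jz_j$ for a known matrix $T_j$. By Lemma 8 and (6), one more solve gives the $j$th column with error at most $2\eta/\rho$. So at most $\nu$ more solves give a symmetric matrix $\tilde\Omega$ with
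$$\|\tilde\Omega-\Omega\|_2\le2\sqrt\nu\,\eta/\rho,\tag{16}$$
where $\eta$ is the largest value of (14) among these solves.

We assume that an upper bound for the initial error is known. Dividing the input matrices by it, we arrange that $\|\zeta-\zeta_0\|\le1$. Thus $\varepsilon$ below is relative to that bound.

---

**Algorithm 1**

1. Given a stable $\zeta$, a model $\zeta_0\in\Sigma_r$ with $\|\zeta-\zeta_0\|\le1$, and $0<\varepsilon\le1$. Set $\hat\zeta=\zeta_0$, $\theta=\varepsilon/(6r^2)$ and $\gamma=\varepsilon/14$.
2. In *first-order mode*, choose $0<\omega\le\varepsilon/2$ and set $\eta_*=\omega/2$. In *second-order mode*, set $\omega=\gamma\theta$ and $\eta_*=\gamma^2\theta^2/(448\sqrt\nu)$.
3. Repeat:

   a. Remove unobservable states. If no state remains, stop. Otherwise pass to the coordinates (4) and compute $\rho$ and $\rho_1=\min\{\rho,1\}$.

   b. If $\rho<\theta$, deflate $\hat\zeta$ and go to a.

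   c. Compute $\tilde g$. If $|\tilde g|>\omega$, replace $\hat\zeta$ by $\hat\zeta(\rho_1\tilde g/24)$ and go to a.

   d. In first-order mode, stop.

   e. Compute $\tilde\Omega$ and its largest eigenvalue $\lambda$. If $\lambda\le1+2\gamma$, stop.

   f. Take a unit eigenvector $v$ for $\lambda$ with $\langle\tilde g,v\rangle\ge0$. Replace $\hat\zeta$ by $\hat\zeta(\gamma\rho_1^2v/56)$.

---

A *step* is an update in line 3c or 3f. Each step, and the final test, needs two large solves in first-order mode and at most $\nu+2$ in second-order mode.

**Theorem 9.** *Let $\zeta$ be stable of order $n$, and let $\zeta_0$ and $\varepsilon$ be as in line 1. Suppose the large equations are solved by any method whose residuals satisfy $\eta\le\eta_*$ in (14), and all other arithmetic is exact. Then all iterates are stable, and Algorithm 1 stops with a model $\hat\zeta$ of order $\ell\le r$ such that*
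$$\|\zeta-\hat\zeta\|\le\|\zeta-\zeta_0\|+\varepsilon\,\frac{r-\ell}r.\tag{17}$$
*If $\ell\ge1$, then $\operatorname{dist}(\hat\zeta,\Sigma_{\ell-1})\ge\theta$. Moreover, there is a system $\tilde\zeta\in\Sigma_{n+2r}$ with $\|\zeta-\tilde\zeta\|\le\varepsilon$ for which the following holds.*

*(i) In first-order mode, $\hat\zeta$ is stationary for $\tilde\zeta$ and is a fixed point of exact BIRKA applied to $\tilde\zeta$. There are at most $240/(\theta\omega^2)$ steps. For $\omega=\varepsilon/2$, this is $5760\,r^2\varepsilon^{-3}$.*

*(ii) In second-order mode, $\hat\zeta$ is the unique best approximation of $\tilde\zeta$ among all members of $\Sigma_\ell$ within distance $\gamma^2\theta^2$ of $\hat\zeta$. There are at most $31360\,\gamma^{-3}\theta^{-4}=\mathcal O(r^8\varepsilon^{-7})$ steps.*

*Proof.* We show by induction that the iterates are stable and their errors are at most $2$.

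*Deflation.* By Lemma 3, line 3b preserves stability and raises the error by at most $6r\theta=\varepsilon/r$. It is executed at most $r$ times.

*Gradient step.* In line 3c we have $|\tilde g|\le2+\eta_*\le3$, so Lemmas 5 and 6 apply. Since $\eta_*\le\omega/2\le|\tilde g|/2$, inequality (15) gives $\langle g,\tilde g\rangle\ge|\tilde g|^2/2$. By (12), the squared error decreases by at least
$$\frac{\rho_1|\tilde g|^2}{24}-\frac{\rho_1|\tilde g|^2}{48}\ge\frac{\theta\omega^2}{48}.$$

*Curvature step.* In second-order mode, (16) gives $\|\tilde\Omega-\Omega\|_2\le\gamma$. For $h=\gamma\rho_1^2v/56$ we therefore have
$$\langle\Omega h,h\rangle\ge(1+\gamma)|h|^2,\qquad\langle g,h\rangle\ge-\eta_*|h|\ge-\gamma|h|^2/8.$$
The remainder in (13) is at most $\gamma|h|^2/4$. So the new model is stable, and the squared error decreases by at least
$$\gamma|h|^2/2\ge\gamma^3\theta^4/6272.$$

*Termination.* These estimates complete the induction and prove (17). Each deflation raises the squared error by at most $4\varepsilon/r$, so all decreases together are at most $5$. This gives both step counts. The bound on the distance to $\Sigma_{\ell-1}$ follows from line 3b and Lemma 5. If $\ell=0$, the remaining claims are trivial with $\tilde\zeta=\zeta$.

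*The perturbed system.* At termination, $|g|\le3\omega/2$. In first-order mode, Theorem 7 now proves (i).

In second-order mode, we also have $\Omega\preceq(1+3\gamma)I$. Define
$$\tilde\zeta=\hat\zeta+(1-6\gamma)\big(\zeta-\hat\zeta-\mathcal Ua(g)\big).$$
This system is realized with the states $(X,x,\mathcal Ya(g))$, so it lies in $\Sigma_{n+2r}$. The expression in the large parentheses is an orthogonal projection of the error. Hence
$$\|\tilde\zeta-\hat\zeta\|\le2,\qquad\|\zeta-\tilde\zeta\|\le|g|+12\gamma\le\varepsilon.$$

Let $g'$, $\Omega'$ and $\mathcal E'$ be defined for $\tilde\zeta$. Then $g'=0$. Since $\|\mathcal J_ha(h)\|\le|h|^2/\theta$ and $|g|\le3\gamma\theta/2$,
$$\langle\Omega'h,h\rangle\le(1-6\gamma)\Big(1+3\gamma+\frac{2|g|}\theta\Big)|h|^2\le(1-36\gamma^2)|h|^2.$$
By Lemma 5(ii), every other member of $\Sigma_\ell$ within distance $\gamma^2\theta^2$ of $\hat\zeta$ is $\hat\zeta(h)$ with $0<|h|\le2\gamma^2\theta^2$. Applying (13) to $\tilde\zeta$ gives
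$$\mathcal E'(h)-\mathcal E'(0)\ge36\gamma^2|h|^2-14|h|^3/\theta^2\ge8\gamma^2|h|^2>0.\qquad∎$$

By (17), the output inherits any error bound for the initial model, up to $\varepsilon$. Its order is exactly $r$ whenever $\|\zeta-\zeta_0\|+\varepsilon<\operatorname{dist}(\zeta,\Sigma_{r-1})$.

The algorithm can also be run with the cheaper solves of TBIRKA. The first $M$ subsystems of $\zeta$ form the system
$$\zeta^M=\big(I_M\otimes A,\ J_M\otimes N_k,\ e_1\otimes B,\ (1,\dots,1)\otimes C\big),$$
where $J_M$ is the lower shift matrix. It is stable whenever $A$ is Hurwitz. For $\zeta^M$, each of (2) and (3) splits into $M$ ordinary Sylvester equations. After a Schur decomposition, a first-order step thus needs $2M\ell$ shifted solves of size $n$, as in TBIRKA. Theorem 9 applies to $\zeta^M$. If $\zeta$ is stable, the perturbed system lies within $\varepsilon+\|\zeta-\zeta^M\|$ of $\zeta$.

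Here the reduced model is not truncated. If it is truncated too, the problem may have no solution. For $M=2$ and $r=1$, the models $(-1,1/\tau,\tau,1)$ approach the pair $H_1=0$, $H_2=1/((s_1+1)(s_2+1))$ as $\tau\to0$, and no model of order one realizes this pair.

We finally return to perturbations of the system matrices, as considered in [6, 7].

**Theorem 10.** *For every stable $\zeta=(A,N_k,B,C)$ there is a constant $c\ge1$, depending only on these matrices, with the following property. Under the assumptions of Theorem 9, run the first-order mode with $\omega\le\theta^{10}/c$. Then the output is stationary, and a fixed point of exact BIRKA, for a stable system*
$$\tilde\zeta=(A+F_A,\ N_k+F_k,\ B+F_B,\ C+F_C)$$
*of order $n$. The perturbations have rank at most $r$. Their spectral norms and $\|\zeta-\tilde\zeta\|$ are at most $c\,\omega\theta^{-10}$. In particular, these quantities can be made at most $\varepsilon$ in $240\,c^2\varepsilon^{-2}\theta^{-21}$ steps.*

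*Proof.* Assume $\ell\ge1$ and put $\beta=|g|\le3\omega/2$. We write $Y\lesssim t$ if $\|Y\|_2\le c_1t$ for a constant $c_1$ that depends only on the matrices of $\zeta$. We choose $c$ large relative to all these constants. Let $V$ and $W$ be the exact solutions for the output. The Cauchy–Schwarz inequality gives $\|V\hat P^{-1/2}\|_2^2\le\|P\|_2$ and $\|W\|_2^2\le\|Q\|_2$. Also, $|\hat B|=\|\hat\zeta\|\le\|\zeta\|+2$.

*Bounds on the reduced model.* Multiplying (2) by $W^T$ and using (9), we get
$$\mathcal L(W^TV-\hat P)=L^TKV-\sum_kK_kV\hat N_k^T-g_B\hat B^T.$$
By Itô's formula, $\mathbb E\int\mathcal Ya(g)\,x^Tdt$ solves the same equation. Hence (6) gives
$$W^TV=\hat P^{1/2}(I+\Theta)\hat P^{1/2},\qquad\|\Theta\|_2\le\beta/\theta\le1/2.$$
In particular, $\hat P^{1/2}\lesssim1$. Put
$$s=\|\hat P^{-1/2}\|_2,\qquad U=V(W^TV)^{-1},\qquad Y=KU.$$
Then $U\lesssim s$ and $Y\lesssim\beta s$. Multiplying (9) by $U$ gives $L\lesssim s$ and $\hat A\lesssim s+\beta s^2$.

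Testing $\mathcal L(\Pi)=-I$ on eigenvectors of $\Pi$ shows that $\Pi\succeq I/(2\|\hat A\|_2)$. Since $\hat P\succeq\theta^2\Pi$,
$$\theta^2\le2\|\hat A\|_2/s^2\lesssim s^{-1}+\beta.$$
For large $c$, the term $\beta$ can be absorbed on the left. Thus $s$, $U$, $L$ and $\hat A$ are all $\lesssim\theta^{-2}$.

*Construction.* Put
$$F_k=-UY_kW^T,\qquad F_C=-Y_0W^T,\qquad F_B=-Ug_B,\qquad F=UL^TYW^T.$$
The system $(A+F,N_k+F_k,B+F_B,C+F_C)$ satisfies (9) with the same $W$, with $S=0$, and with $K'=K-YW^T$. For $V'=U\hat P$ we have
$$K'V'=0,\qquad W^TV'=\hat P,\qquad W^T(B+F_B)=\hat B.\tag{18}$$
Let $R'$ be the residual of $V'$ in (2) for this system. By (9) and (18), $W^TR'=\mathcal L(\hat P)+\hat B\hat B^T=0$. The choice
$$F_A=F-R'\hat P^{-1}W^T$$
therefore removes this residual and preserves (9). So $V'$ and $W$ solve (2) and (3) exactly for $\tilde\zeta$.

*Size of the perturbation.* All perturbations factor through $\mathbb R^\ell$. We have $V'\lesssim1$ and $V'-V\lesssim\beta/\theta$. The matrices $F_k$, $F_B$ and $F_C$ are $\lesssim\beta\theta^{-4}$, and $F\lesssim\beta\theta^{-6}$. Subtracting (2) gives $R'\lesssim\beta\theta^{-6}$, and hence $F_A\lesssim\beta\theta^{-10}$.

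Stability is an open condition, and the $H_2$-distance is locally Lipschitz in the matrices. For large $c$, the system $\tilde\zeta$ is thus stable and satisfies the stated bounds. By (18), its vector $g$ vanishes, and Theorem 7 applies. The step count is Theorem 9(i) with $\omega=\varepsilon\theta^{10}/c$. ∎

## 5 Conclusions & Future Work

We have shown that locally $H_2$-optimal reduction of stable bilinear systems can be carried out in a backward stable way with arbitrary inexact solves. Provided negligible reduced states may be removed and the nearby system may have $2r$ extra states, the number of steps depends only on $r$ and $\varepsilon$. The reason is that the distance to models of lower order controls both the cost of removing a state and the length of a safe step.

Three questions remain. First, we have not optimized the exponents or tested the algorithm numerically, and longer steps are likely to be preferable in practice. Second, Theorem 10 gives only stationarity and has a system-dependent constant. We do not know whether Theorem 9 holds in full with a perturbed system of order $n$. Third, rounding errors outside the large solves remain to be analyzed.
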